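# The Number of Coin Tosses Needed for Exact Weighted Reservoir Sampling

Claude

*Autonomous unpublished manuscript*

Kolonko and Wäsch showed how to maintain an ordered weighted sample of size $n$, without replacement, in one pass over a stream of unknown length $N$. We show that, for arbitrary positive weights fixed in advance, the same exact distribution can be maintained with at most $\log_2K+2$ fair coin tosses in expectation. Here $K=n!\binom{N+1}{n+1}\le N^{n+1}$. For constant weights, every reservoir algorithm that holds $n$ items and leaves its list unchanged when it rejects an item needs at least $\log_2K-4$ tosses in expectation.

The basic algorithm uses exact real arithmetic. For integer weights whose sum fits into a machine word, we give two exact versions with an expected space of $O(n)$ words. The first raises the bound on the tosses by six. The second holds up to $3n$ items and delivers its sample at the end of the stream. For any fixed $\varepsilon>0$, it needs expected time $O(N+n\log n)$ and $(1+\varepsilon)\log_2K+O(n)$ expected tosses.

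## 1. Introduction

A reservoir algorithm reads a stream once and always holds a valid random sample of the items seen so far. Since it does not know where the stream ends, it spends randomness on many items that are later displaced. In this paper we determine how much randomness is really necessary.

Our starting point is Theorem 3.1 of Kolonko and Wäsch [KW06]. Their algorithm WRS gives item $i$ an exponential auxiliary value whose parameter is the weight $f(i)$, and it keeps the $n$ items with the smallest values in ascending order. The theorem states that this list is a weighted sample without replacement. An equivalent method is given in [ES06]. Both papers reduce the number of random variates by skipping items, as [Vit85] does for constant weights. Cascade sampling [BOV15] avoids real auxiliary values.

For constant weights, all these methods need $\Omega(n\log^2(N/n))$ coin tosses. For suitable other weights, the weighted methods need $\Omega(N-n)$. This holds however their random choices are generated, see Section 4.2.

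Our algorithm RRS (Recycling Reservoir Sampling) yields the distribution of [KW06] after every item, with an expected total of at most

$$\log_2\Big(n!\binom{N+1}{n+1}\Big)+2\ \le\ (n+1)\log_2N+2$$

tosses for all weights. It works with a single uniform random number, which absorbs the randomness of each displaced item. In the worst case over the weights, RRS is within six tosses of the best reservoir algorithm that does not reorder its list when it rejects an item. For fixed $n$, it is optimal up to an additive constant without that restriction. The variants RRS-FF (Fast-Forward) and RRS-B (Batched) need only integer arithmetic.

The closest earlier result is that of Bhattacharya, Issac, Jaiswal and Kumar [BIJK14] for $n=1$. Their doubling-chopping algorithm may fail with probability $\varepsilon$ and uses $2\log_2N+\log_2(1/\varepsilon)+O(1)$ bits for constant weights. Integer weights are treated as repeated items, so the bound then depends on the total weight. For exact sampling they note a gap between $O(\log^2N)$ expected bits on a stream and $O(\log N)$ for stored data, and they ask whether it is necessary. (See also the informal discussion in [Bre18].) Our results answer this question: with one stored item, the optimum is $2\log_2N+O(1)$. For $n=1$, RRS is a continuous version of their chopping step that never fails.

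Several of our tools are known. Revealing a uniform number digit by digit is the interval method of [HH97]. Updating it through the reverse transition of a Markov chain appears in [ME12] and [Nea12], and is related to bits-back coding. Splitting and merging of random states are the basis of randomness recycling [DS26], [DHS26]. The bounds in those two papers refer to the entropy of the whole generated sequence. Here that entropy has to be reduced first, by changing the dependence between successive samples.

The paper proceeds as follows. Section 2 fixes the model. Section 3 presents RRS and Section 4 proves the lower bounds. Sections 5 and 6 treat RRS-FF and RRS-B with their expected runtimes. Two lemmas are proved in Appendix A.

## 2. Sampling with Coin Tosses

We write $\log$ for $\log_2$ and $(t)_m:=t(t-1)\cdots(t-m+1)$. The items $1,\dots,N$ arrive in this order, and $1\le n\le N$. The weights $f(i)>0$ are revealed on arrival and do not depend on the tosses of the algorithm. Put $F(t):=f(1)+\dots+f(t)$, and let $f(A)$ be the total weight of a set $A$.

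### 2.1. The sampling distribution

Let $D_m(t)$ be the set of the $(t)_m$ lists of $m$ distinct items from $\{1,\dots,t\}$. For $s=(i_1,\dots,i_m)\in D_m(t)$ define

$$R_j:=F(t)-\sum_{l<j}f(i_l)\quad(1\le j\le m+1),\qquad p_t(s):=\prod_{j=1}^m\frac{f(i_j)}{R_j}.\tag{1}$$

For $m=n$ and $t=N$, this is the distribution in Theorem 3.1 of [KW06].

### 2.2. Reservoir algorithms

A *reservoir algorithm* holds, after each item $t\ge n$, a list $Y(t)\in D_n(t)$ with distribution $p_t$. The list $Y(t+1)$ may contain only items of $Y(t)$ and the item $t+1$. If it contains $t+1$, that item is *taken*.

The algorithm is *stable* if $Y(t+1)=Y(t)$ whenever item $t+1$ is not taken. The algorithms without replacement in [KW06], [ES06] and [BOV15] are stable.

Independent fair coin tosses are the only source of randomness. Let $B(N)$ be the number of tosses made until item $N$ has been processed. Our bounds use

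$$K(N,n):=\sum_{t=n}^N(t)_n=n!\binom{N+1}{n+1}=(N)_n\,\frac{N+1}{n+1}.\tag{2}$$

## 3. An Algorithm for Sampling without Replacement

In this section arithmetic on reals is exact, as in [KW06].

### 3.1. Splitting and merging

The algorithm stores an interval $[a,b)$, initially $[0,1)$. It describes what is known about a uniform random number $U$. Two operations act on this interval.

- `Split`$(c_0,\dots,c_m)$, where $0=c_0<\dots<c_m=1$. While some $c_j$ lies in $(a,b)$, toss a coin and replace $[a,b)$ by its left or right half. Then $[a,b)\subseteq[c_{j-1},c_j)$ for one $j$. Apply $x\mapsto(x-c_{j-1})/(c_j-c_{j-1})$ to $a$ and $b$, and return $j$.
- `Merge`$(\alpha,\beta)$. Apply $x\mapsto\alpha+\beta x$ to $a$ and $b$.

We call $c_1,\dots,c_{m-1}$ the *cuts* of the split. `Split` can be carried out by binary search, tossing as long as the cut under inspection lies in $(a,b)$.

### 3.2. Algorithm RRS

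Suppose that $t$ items have been read, that the list is $s\in D_m(t)$, and that the next item has weight $\varphi=f(t+1)$. With $R_j$ from (1), put

$$Q_0:=1,\qquad Q_j:=\prod_{l=1}^j\frac{R_l}{R_l+\varphi}\quad(1\le j\le m+1).\tag{3}$$

In WRS and in cascade sampling, $Q_j$ is the conditional probability that the new item gets none of the first $j$ positions. RRS uses the same probabilities.

With each item $i$ in the list we store $f(i)$ and $F(i-1)$. If $s$ consists of $s'\in D_{n-1}(t)$ followed by $e$, we can therefore compute

$$o(e):=F(e-1)-\sum_{i\in s',\ i<e}f(i).\tag{4}$$

For fixed $s'$, the intervals $[o(e),o(e)+f(e))$ with $e\le t$, $e\notin s'$, partition $[0,R_n)$.

Figure 1 gives the algorithm. Note that the displaced item is merged before the position of the new item is chosen. This order keeps the number of cuts small.

```
ALGORITHM:
Res := empty list; [a,b) := [0,1)
WHILE NOT EOF()
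    read the next item and its weight; m := min(n, length(Res)+1)
    let R_1,...,R_m and Q_0,...,Q_m be as in (1) and (3)
    take := true
    IF length(Res) = n THEN
        take := (Split(0, Q_n, 1) = 2)
        IF take THEN
            remove the last item e from Res
            Merge(o(e)/R_n, f(e)/R_n)
        ENDIF
    ENDIF
    IF take THEN
        j := Split(c_0,...,c_m), where c_l = (1-Q_l)/(1-Q_m)
        insert the new item into Res at position j
    ENDIF
    add the new weight to the total weight
ENDWHILE
OUTPUT: Res
```

Figure 1: **Algorithm RRS**

**Theorem 3.1.** *For all $n\ge1$ and all positive weights, RRS is a stable reservoir algorithm. In particular, $\mathbf P(Y(t)=s)=p_t(s)$ for all $t\ge n$ and $s\in D_n(t)$. For all $N\ge n$ and all integers $k\ge0$,*

$$\mathbf P(B(N)>k)\le K(N,n)\,2^{-k}\qquad\text{and}\qquad \mathbf E\,B(N)\le\log K(N,n)+2.$$

For the proof we describe a run as a *scheme*. This is a finite sequence of stages. Each stage has finitely many states $\sigma$ with masses $\pi(\sigma)>0$, and the first has a single state of mass 1. In passing to the next stage, each state undergoes one of the following operations, with parameters determined by the stage and the state.

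- It is kept with the same mass, possibly under a new name.
- It is split. `Split`$(c_0,\dots,c_m)$ leads to one of $m$ new states, whose masses are $(c_j-c_{j-1})\pi(\sigma)$.
- It is merged with other states into a state $\tau$, whose mass is the sum of their masses. Each participating $\sigma$ calls `Merge`$(\alpha_\sigma,\beta_\sigma)$ with $\beta_\sigma=\pi(\sigma)/\pi(\tau)$, and the intervals $[\alpha_\sigma,\alpha_\sigma+\beta_\sigma)$ partition $[0,1)$.

Each new state must arise from exactly one such operation. Cuts are counted over all stages and all states.

**Lemma 3.2.** *At each stage of a scheme, state $\sigma$ occurs with probability $\pi(\sigma)$. If the scheme has at most $C\ge1$ cuts, its number $B$ of tosses satisfies $\mathbf P(B>k)\le C2^{-k}$ for integers $k\ge0$, and $\mathbf EB\le\log C+2$.*

The Lemma is proved in Appendix A.

*Proof of Theorem 3.1.* For $s\in D_m(t)$ and $1\le j\le m+1$, let $s^{(j)}$ be $s$ with item $t+1$ inserted at position $j$. The denominators of $p_{t+1}(s^{(j)})$ are $R_1+\varphi,\dots,R_j+\varphi,R_j,\dots,R_m$. Hence (1) and (3) give

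$$p_{t+1}(s)=p_t(s)\,Q_m,\qquad p_{t+1}(s^{(j)})=p_t(s)\,Q_{j-1}\frac{\varphi}{R_j+\varphi}=p_t(s)\,(Q_{j-1}-Q_j).\tag{5}$$

We show by induction that RRS is a scheme whose states after item $t$ are the lists $s\in D_{\min(t,n)}(t)$, with masses $p_t(s)$.

Let $t<n$. Then $R_{t+1}=0$ and $Q_{t+1}=0$. The state $s$ is split into $s^{(1)},\dots,s^{(t+1)}$, which have the required masses by (5). These initial steps have $\sum_{t<n}t\cdot t!=n!-1$ cuts in total.

For $t\ge n$, item $t+1$ contributes three stages.

1. Each $s\in D_n(t)$ is split into a rejecting and an accepting state. The rejecting state has mass $p_t(s)Q_n=p_{t+1}(s)$ and is kept. The accepting state has mass $p_t(s)(1-Q_n)$.
2. Write $s=(s',e)$. The numbers $R_1,\dots,R_n$ and $Q_0,\dots,Q_n$ depend on $s'$ only, and $p_t(s)=p_t(s')f(e)/R_n$. By (4), the calls of `Merge` therefore merge the accepting states with prefix $s'$ into one state of mass $p_t(s')(1-Q_n)$.
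3. This state is split into the lists $s'^{(j)}$, $1\le j\le n$. Their masses are $p_t(s')(Q_{j-1}-Q_j)=p_{t+1}(s'^{(j)})$.

Every list of $D_n(t+1)$ arises exactly once, which completes the induction. The three stages have

$$(t)_n+(n-1)(t)_{n-1}\ \le\ (t)_n+n(t)_{n-1}=(t+1)_n$$

cuts. Up to item $N$ there are thus at most $n!+\sum_{t=n}^{N-1}(t+1)_n=K(N,n)$ cuts, and Lemma 3.2 applies. Stability is evident from Figure 1. □

## 4. Lower Bounds on the Number of Tosses

We use the following result of Knuth and Yao [KY76]. If an algorithm generates a discrete random variable from fair coin tosses, then its expected number of tosses is at least the Shannon entropy of that variable in bits. We apply it to the history $(Y(n),\dots,Y(N))$. Neither the runtime nor the auxiliary memory is restricted in this section.

### 4.1. General reservoir algorithms

**Theorem 4.1.** *Let $f\equiv1$ and $N\ge n$.*

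*(a) Every stable reservoir algorithm has $\mathbf E\,B(N)\ge\log K(N,n)-4$.*

*(b) Every reservoir algorithm has $\mathbf E\,B(N)\ge\max\{\log(N)_n,\ \log\binom{N+1}{n+1}-4\}$.*

*Proof.* (a) Let $u>n$ and $s\in D_n(u-1)$. By stability, $Y(u)=s$ holds if and only if $Y(u-1)=s$ and $u$ is not taken. Therefore

$$\mathbf P(Y(u-1)=s,\ u\text{ is taken})=\frac1{(u-1)_n}-\frac1{(u)_n}=\frac n{(u-n)(u)_n}.\tag{6}$$

Consider a history of probability $q>0$, and let $u$ be the largest item in its final list. The history determines $Y(u)$, so $q\le1/(u)_n$. If $u>n$, then $u$ was taken on arrival, and $q$ is also bounded by (6). Since $\max\{n,u-n\}\ge u/2$ and $n/u\le(n+1)/(u+1)$, we obtain

$$q\ \le\ \frac{2n}{u\,(u)_n}\ \le\ \frac2{K(u,n)}.\tag{7}$$

Let $T$ be the largest item in $Y(N)$. For $n\le u\le N$, its distribution function satisfies

$$G(u)=\frac{(u)_n}{(N)_n}\le\Big(\frac{u+1}{N+1}\Big)^n.$$

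Hence, by (2),

$$\frac{K(u,n)}{K(N,n)}=G(u)\,\frac{u+1}{N+1}\ \ge\ G(u)^{1+1/n}.$$

As $\mathbf P(G(T)\le x)\le x$ for $x\in[0,1]$, we have $\mathbf E[-\log G(T)]\le\log\mathrm e$. By (7), the entropy of the history is at least

$$\mathbf E\log K(T,n)-1\ \ge\ \log K(N,n)-(1+1/n)\log\mathrm e-1\ >\ \log K(N,n)-4.$$

(b) The list $Y(N)$ has entropy $\log(N)_n$. For the second bound, consider the history of the underlying sets. These are uniformly distributed, and the set cannot change unless the new item is taken. The proof of (a) therefore applies with the bounds in (6) and (7) multiplied by $n!$. □

Theorems 3.1 and 4.1(a) determine the optimal worst-case expectation for stable algorithms to within six tosses, for all $n$ and $N$. For fixed $n$, the optimum over all reservoir algorithms is $(n+1)\log N+O(1)$. The final sample has entropy at most $n\log N$, so the remaining $\log N$ tosses are the cost of sampling sequentially.

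### 4.2. Algorithm WRS

RRS and WRS have the same distribution at each time, but in general not the same joint distribution over time. This difference is necessary.

**Theorem 4.2.** *Suppose that the history of an algorithm has the same distribution as that of WRS. For $f\equiv1$,*

$$\mathbf E\,B(N)\ge\sum_{t=n+1}^N\frac nt\log\frac tn,$$

*which is $\Omega(n\log^2(N/n))$ for $N\ge2n$. For $f(t)=2^t$, we have $\mathbf E\,B(N)\ge0.9\,(N-n)$.*

*Proof.* For $f\equiv1$ the successive relative ranks of the auxiliary values are independent. So the events that item $t>n$ is taken are independent, with probabilities $n/t$. Each contributes entropy at least $(n/t)\log(t/n)$.

The minimum of independent exponential variables is independent of their ranking. Hence, for any weights, the events that item $t$ heads the list $Y(t)$ are independent, with probabilities $f(t)/F(t)$. For $f(t)=2^t$ and $t\ge2$ these lie in $[1/2,2/3]$, where the binary entropy exceeds $0.9$. □

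Both families of events have the same distribution under cascade sampling, so the bounds hold for that method too.

## 5. Integer Weights and 'Fast-Forward'

From now on the weights are positive integers with $F(N)<2^w$, where $w$ is the word length. An item occupies one word. A toss, an arithmetic operation on words and finding the leading bit of a word each take unit time. Arithmetic on numbers of $r$ words then takes time $O(r^2)$.

### 5.1. Algorithm RRS-FF

In RRS the denominators of $a$ and $b$ keep growing. We shorten them by rounding the interval inwards and treating the two edges separately, as is done in [DHS26].

The operation `Trim` works in rounds, numbered $m=1,2,\dots$ over the entire run. Put

$$\varepsilon_m:=2^{-4k-2}\qquad\text{for }2^k\le m<2^{k+1}.$$

In round $m$, let $\gamma$ be the largest power of two with $\gamma\le\varepsilon_m(b-a)/2$. Round $a$ up and $b$ down to multiples $a'$ and $b'$ of $\gamma$. Replace $[a,b)$ by one of $[a,a')$, $[a',b')$, $[b',b)$, with probabilities proportional to their lengths. The call ends when the middle part is chosen. We shall see that all these choices together need fewer than five tosses in expectation.

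Next we skip rejected items, in the spirit of WRS-FF in [KW06]. If consecutive items of total weight $\Delta$ are rejected, their values $Q_n$ multiply to

$$Q(\Delta):=\prod_{j=1}^n\frac{R_j}{R_j+\Delta}.$$

Here $R_j$, and $b$ below, refer to the time before the first of these items. Thus RRS rejects items without a toss exactly as long as $Q(\Delta)\ge b$.

Algorithm RRS-FF processes the first $n$ items as in Figure 1, calling `Trim` after each. It then repeats the following steps until the stream ends.

1. Find by binary search the largest integer $\Delta^*\in[0,2^w]$ with $Q(\Delta^*)\ge b$.
2. Skip items, only adding up their weights, as long as their total weight $\Delta$ stays at most $\Delta^*$.
3. Divide $a$ and $b$ by $Q(\Delta)$. Process the first item not skipped as in Figure 1, and call `Trim`.

**Theorem 5.1.** *For positive integer weights with $F(N)<2^w$, RRS-FF is a stable reservoir algorithm with $\mathbf E\,B(N)\le\log K(N,n)+8$. Its expected maximal space is $O(n)$ words and its expected runtime is $O(N+n^3w^2)$.*

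The proof rests on the following extension of Lemma 3.2, also proved in Appendix A.

**Lemma 5.2.** *Consider a scheme with at most $C\ge1$ cuts. Allow a call of `Trim` after any stage, depending on the run so far. Let $2^{-\Lambda}$ be the final value of $\pi(\sigma)(b-a)$.*

*(a) At each stage, state $\sigma$ still occurs with probability $\pi(\sigma)$.*

*(b) For $x\ge0$, $\mathbf P(\Lambda>\log C+3x)\le9\cdot2^{-x}$.*

*(c) The tosses in `Split` and the rounds that choose an outer part number at most $\Lambda$ together. After the $\nu$-th call of `Trim`, $a$ and $b$ are binary fractions with $O(\Lambda+\log(\nu+1))$ digits.*

*(d) `Trim` can be implemented with $O(1)$ expected arithmetic operations per round, so that the entire run needs at most $\log C+8$ tosses in expectation.*

Call a run *regular* if $\Lambda\le\log C+3w$. If $r\ge1$ and $\log C=O(rw)$, then $\Lambda=O(rw)$ on regular runs. Moreover, integrating the tail bound (b) gives, for each fixed $d\ge 0$,

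$$\mathbf E\big[(r+\Lambda/w)^d\,;\ \text{run not regular}\big]=O(r^d2^{-w}).\tag{8}$$

### 5.2. The expected runtime of RRS-FF

*Proof of Theorem 5.1.* Skipping merely postpones some divisions. So RRS-FF is the scheme of Theorem 3.1 with calls of `Trim` added. Lemma 5.2 with $C=K(N,n)$ gives the distribution and the number of tosses.

Let $M$ be the number of items $t>n$ that are taken. We claim that

$$\mathbf EM\le6nw.\tag{9}$$

Let $W(t)$ be $F(t)$ minus the $n-1$ largest of the first $t$ weights. For $t>n$ we have $1\le W(t)<2^w$. When item $t$ arrives, $R_j+f(t)\ge W(t)$ for all $j\le n$. By (3), the item is therefore taken with probability at most $nf(t)/W(t)$.

Fix $k\in\{0,\dots,w-1\}$ and consider the items $t>n$ with $2^k\le W(t)<2^{k+1}$. The upper bound on $W$ at the last of them shows that, after omitting at most $n-1$ of them, their total weight is below $2^{k+1}$. Hence fewer than $3n$ of them have weight at least $2^k/n$. The others have total weight below $3\cdot2^k$, so they contribute at most $3n$ to $\mathbf EM$. Summing over $k$ proves (9).

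Every item processed in step 3 is taken or causes a toss in `Split`. So at most $n+M+\Lambda$ items are not skipped.

Between two calls of `Trim`, only $O(1)$ affine maps are applied to $[a,b)$, and their coefficients have $O(n)$ words. By Lemma 5.2(c), all numbers thus have $O(n+\Lambda/w)$ words. A single value $Q_j$ or $Q(\Delta)$ is computed, when needed, in time $O(n^2)$ and space $O(n)$. The binary searches for the position and for $\Delta^*$ need $O(w)$ such values. The expected runtime is therefore of order

$$N+\mathbf E\big[(n+M+\Lambda)\,w\,(n+\Lambda/w)^2\big].$$

We have $\log C\le(n+1)w$. By (9), regular runs contribute $O(n^3w^2)$ to the last expectation. For the other runs, use $M<2^w$ and (8) with $r=n$, which gives the same bound. The space bound follows from $\mathbf E\Lambda=O(nw)$. □

The runtime is thus linear whenever $n^3w^2=O(N)$.

## 6. Drawing Large Samples

Algorithm RRS-B reaches runtime $O(N+n\log n)$ for all $n$. It stores the heaviest items and samples the others with replacement, using $n$ samplers of size one as in [KW06], Section 7. Withholding heavy items from the sampling is also a feature of [JSTW19].

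Fix an integer $g\ge1$. The algorithm has a buffer $H$ and $n$ slots $x_1,\dots,x_n$. The slots are divided into $\lceil n/g\rceil$ groups of at most $g$ consecutive slots. Each group has its own interval $[a,b)$, its own tosses and its own count of rounds. Operations for a slot use the interval of its group. `Trim` is called after each update of a slot and after each output.

### 6.1. Step 1: Reading the stream

New items enter $H$. Whenever $|H|=2n$, the $n$ lightest items are removed as a *batch*, with ties broken by index. Removed items are called *light*. Let $L$ be the total weight of the earlier batches and $\Delta$ that of the new batch. We arrange the light items batch by batch, and store with each item $x$ the total weight $\ell(x)$ of its predecessors.

For each slot in turn, with current content $x$, do the following.

1. Call `Split`$(0,L/(L+\Delta),1)$. If it returns 1, leave the slot unchanged.
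2. Otherwise call `Merge`$(\ell(x)/L,f(x)/L)$. Then fill the slot from the batch, by a `Split` with lengths proportional to the weights.

Afterwards increase $L$ by $\Delta$. For the first batch, only the last `Split` is performed.

### 6.2. Step 2: Producing the sample

At the end of the stream, $H$ contains $n$ items that are at least as heavy as every light item. If $|A|<n$, more than $|A\setminus H|$ of these lie outside $A$. Hence $f(H\setminus A)>f(A\setminus H)$, and

$$R:=F(N)-f(A)=L-f(A\setminus H)+f(H\setminus A)>L.\tag{10}$$

For $j=1,\dots,n$, let $A$ be the set of items already output. Put $x:=x_j$ and $Z:=f(H\setminus A)$, and call `Split`$(0,L/R,1)$.

1. If it returns 1 and $x\notin A$, output $x$.
2. If it returns 1 and $x\in A$, call `Merge`$(v/Z,f(x)/Z)$. Here $v$ is the total weight of the light items output before $x$.
3. If it returns 2, call `Merge`$(\alpha,\beta)$ with
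$$\alpha=\frac{f(A\setminus H)+(R-L)\,\ell(x)/L}{Z},\qquad\beta=\frac{(R-L)f(x)}{LZ}.$$

In cases 2 and 3, output an item of $H\setminus A$, chosen by a `Split` with lengths proportional to the weights. If there are no light items, only this last `Split` is performed.

**Theorem 6.1.** *Fix $g\ge1$. For positive integer weights with $F(N)<2^w$, RRS-B makes one pass, stores at most $3n$ items and outputs a list in $D_n(N)$ with distribution $p_N$. Its expected number of tosses is at most*

$$(n+\lceil n/g\rceil)\log N+10n\ \le\ (1+1/g)\log K(N,n)+O(n).$$

*Its expected runtime is $O(N+n\log n)$ and its expected maximal space is $O(n)$ words, with constants depending only on $g$.*

*Proof.* Consider a group of $h\le g$ slots. The other groups affect it only through the outputs of the earlier groups, which are independent of its tosses. We condition on these outputs and show that the run of the group is a scheme.

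*Distribution.* In Step 1 the state is the tuple of slot contents. Between batches, its mass is the product of the factors $f(x)/L$. Indeed, the first `Split` changes the factor of a retained item to $f(x)/(L+\Delta)$. The remaining states that agree in the other slots are merged, giving the factor $\Delta/(L+\Delta)$. The last `Split` then gives each item $i$ of the batch the factor $f(i)/(L+\Delta)$.

In Step 2 the state consists of the ordered outputs of the group and the contents of its unused slots. Fix all components except $x=x_j$. The first `Split` replaces the factor $f(x)/L$ by $f(x)/R$ or by $(R-L)f(x)/(RL)$. By (10), the factors of the states in cases 2 and 3 add up to

$$\frac{f(A\setminus H)}R+\frac{R-L}R=\frac ZR.$$

The intervals in their calls of `Merge` have the required lengths and partition $[0,1)$. After the last `Split`, each $i\in H\setminus A$ has the factor $f(i)/R$. By case 1, so has each light item $i\notin A$. Lemma 5.2(a) and multiplication over the groups now give the distribution $p_N$.

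*Tosses.* In each update or output, the first `Split` has one cut for each of at most $N^h$ states. The last `Split` has fewer than $N$ cuts for each of at most $N^{h-1}$ states.

To select quickly from a batch we use a guide table ([Dev86], Section III.2). We toss until $[a,b)$ lies in one of the cells $[l/n,(l+1)/n)$, and then inspect the item boundaries in that cell. Formally, this is a split at all cell and item boundaries, followed by merging the pieces of each item in their natural order. There are still fewer than $2n\le N$ cuts per state.

As there are at most $N$ batches, the group has at most $C=4hN^{h+1}$ cuts. By Lemma 5.2(d), it needs at most $(h+1)\log N+10h$ tosses in expectation. Summing over the groups gives the first bound. The second follows from $n+\lceil n/g\rceil\le(1+1/g)(n+1)$ and

$$(n+1)K(N,n)=(N+1)_{n+1}\ge(N/\mathrm e)^{n+1}.$$

*Runtime and space.* Finding a batch by linear-time selection and building its guide table take time $O(n)$. Given that a slot is refilled, the cell is uniformly distributed by Lemma 5.2(a). It therefore contains at most one item boundary on average. In Step 2 we keep $H\setminus A$ in a binary tree of partial sums [WE80] and $A$ in a balanced search tree, so each output needs $O(1+\log n)$ operations.

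By Lemma 5.2(b) and (c), tosses and repeated rounds add $O(1+\log N)$ expected operations per group. The expected total is $O(N+n\log N)$ operations. This is $O(N+n\log n)$, since $n\log(N/n)\le N$.

The numbers of a group have $O(1+\Lambda/w)$ words, and $\log C=O(w)$. On a regular run of the group, each operation thus takes constant time. Any run of the group has $O(N+\Lambda)$ rounds and other operations. By (8) with $r=1$, the runs that are not regular add expected time $O(1)$ per group. Finally, each group needs $O(1)$ words in expectation. □

The runtime has optimal order in this model: all $N$ items must be read, and for constant weights at least $\log(N)_n\ge\log n!$ tosses are needed in expectation. This entropy bound applies to every exact method. The bound of Theorem 4.1(a) does not apply to RRS-B, which stores more than $n$ items.

## APPENDIX

## A. SCHEMES OF SPLITS AND MERGES

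*Proof of Lemma 3.2.* Let $U_0$ be the uniform number whose binary digits are the tosses. Let $U$ be its image under the affine maps applied so far.

Give each state $\sigma$ its own segment $[0,\pi(\sigma))$, and represent $(\sigma,U)$ by the point $\pi(\sigma)U$ of that segment. A split divides a segment into consecutive pieces, and a merge places segments end to end. At each stage, the map from $U_0$ to the representing point is therefore a bijection from $[0,1)$ onto the disjoint union of the segments, and it is a translation on each of finitely many intervals. Hence $\sigma$ has probability $\pi(\sigma)$, and each cut has exactly one preimage in $[0,1)$.

The map of a split is applied only when $[a,b)$ lies within one part. So after $k$ tosses, $[a,b)$ is the affine image of the dyadic interval of length $2^{-k}$ containing $U_0$. A further toss occurs only if this dyadic interval contains the preimage of a cut. At most $C$ dyadic intervals of this length do, which gives $\mathbf P(B>k)\le C2^{-k}$.

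With $y:=\lceil\log C\rceil-\log C\in[0,1)$, we conclude that

$$\mathbf EB\le\sum_{k\ge0}\min\{1,C2^{-k}\}=\log C+y+2^{1-y}\le\log C+2,\tag{11}$$

where the last step uses convexity in $y$. □

*Proof of Lemma 5.2.* (a) Take a uniform $U_0$ and transform it into $U$ as above. Let each halving in `Split` and each round of `Trim` choose the part of $[a,b)$ that contains $U$.

By induction, given the choices so far, $U_0$ is uniform on an interval of length $\lambda:=\pi(\sigma)(b-a)$ that is mapped affinely onto $[a,b)$. Each part is thus chosen with probability proportional to its length, so this process has the distribution of the actual run. Its states are the same functions of $U_0$ as without `Trim`. Every call terminates almost surely, since a round chooses the middle part with probability at least $3/4$.

(b) The affine maps leave $\lambda$ unchanged. A toss in `Split` halves it, and a round of `Trim` multiplies it by the relative length of the chosen part. Write $\Lambda=B+\Lambda'$, where $B$ counts the tosses in `Split` and $\Lambda'\ge0$ is the contribution of `Trim`.

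If $B>k$, then $U_0$ lies within distance $2^{-k}$ of the preimage of a cut. Therefore

$$\mathbf P(B>k)\le2C2^{-k}\qquad(k=0,1,\dots),\tag{12}$$

and so $\mathbf P(B>\log C+x)\le4\cdot2^{-x}$.

Let $q_1,q_2,q_3$ be the relative lengths of the three parts in round $m$. Then $q_1,q_3\le\varepsilon_m/2$. The round multiplies $\lambda^{-1/2}$ by a factor with conditional expectation

$$\sqrt{q_1}+\sqrt{q_2}+\sqrt{q_3}\le1+\sqrt{2\varepsilon_m}.$$

Since $\sum_m\sqrt{2\varepsilon_m}=\sqrt2$, successive conditioning and monotone convergence give $\mathbf E\,2^{\Lambda'/2}\le\mathrm e^{\sqrt2}<5$. By Markov's inequality, $\mathbf P(\Lambda'>2x)\le5\cdot2^{-x}$. Adding the two bounds proves (b).

(c) Each toss in `Split` and each choice of an outer part reduces $\lambda$ by a factor of at least 2. This gives the first claim, and shows that the $\nu$-th call ends in a round $m\le\nu+\Lambda$. We always have $b-a\ge\lambda\ge2^{-\Lambda}$. The new endpoints are therefore multiples of a power of two

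$$\gamma>\varepsilon_m(b-a)/4\ge2^{-\Lambda-4}m^{-4},$$

which gives the second claim.

(d) We draw in advance the next round $J$ in which an outer part may be chosen. Toss until the first head appears. If this takes exactly $3k+2$ tosses for some $k\ge0$, use $k$ more tosses to choose $J$ uniformly from $\{2^k,\dots,2^{k+1}-1\}$. Otherwise put $J:=\infty$. Then $\mathbf P(J=m)=\varepsilon_m$ and $\mathbf P(J<\infty)=2/7$. A draw costs $2+2/49$ tosses in expectation.

Call round $m$ an *alarm* if $m=J$. We draw $J$ at the start, and independently again after each alarm. If the value drawn is a round that has already passed, no further alarm occurs.

In a round without alarm, choose the middle part. In an alarm round $m$, let $S$ be the sum of $\varepsilon_l$ over the rounds $l<m$ since the last draw. Choose the left and right parts with probabilities

$$q_1(1-S)/\varepsilon_m\qquad\text{and}\qquad q_3(1-S)/\varepsilon_m,$$

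whose sum is at most 1, and the middle part otherwise. This choice is made by a `Split` on a separate, fresh interval $[0,1)$. By Lemma 3.2 with $C=2$, its number of tosses has mean at most 3 and a geometric tail.

Condition on all earlier choices and alarms. The only information they give about the current $J$ is that it equals none of the rounds since its draw. So round $m$ is an alarm with conditional probability $\varepsilon_m/(1-S)$. The three parts are thus chosen with probabilities exactly $q_1,q_2,q_3$. The sum $S$ has $O(\log(m+1))$ binary digits and is updated by one addition per round.

Each draw leads to an alarm with probability at most $2/7$. In expectation there are therefore at most $7/5$ draws and $2/5$ alarms, which cost at most

$$\tfrac75\big(2+\tfrac2{49}\big)+\tfrac25\cdot3<5$$

tosses. Storing these tosses adds $O(1)$ expected space. Finally, (12) and the calculation in (11) give $\mathbf EB\le\log C+3$, so the total is at most $\log C+8$. □
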